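# Dimension-free robust generalization of sparse local Lipschitz networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Muthukumar and Sulam bounded the robust generalization error of ReLU networks through the operator norms of their active sub-matrices. Their bound needs an additional unlabeled sample and grows with the number of parameters, and they conjectured that this dependence on dimensions can be removed. We prove a bound that uses the same reduced norms, needs no unlabeled data, and can be made independent of the input dimension. When at most half of each layer is active, the widths enter only through logarithms and through the ratio of width to active width. A lower bound shows that the linear dependence on this ratio is optimal. Our sparsity hypothesis is also weaker, since the set of inactive neurons may change with the perturbation. The earlier bound is recovered at one end of the range of our theorem.

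## 1 Introduction

A network that withstands adversarial perturbations of its training points need not withstand them on new data. Most bounds on this gap for deep networks contain the product of the norms of the full weight matrices [10, 18, 19, 20]. In a ReLU network, however, each input passes through only a sub-matrix of each layer, and these sub-matrices can have much smaller norms.

Muthukumar and Sulam [11] used this fact through the notion of *sparse local Lipschitzness* (SLL). For a network with $P$ parameters, $m$ samples, and a $b$-bounded, $\mathsf L_{\rm loss}$-Lipschitz loss, their main generalization result [11, Theorem 3] gives

$$
R_{\rm rob}(h)\le \hat R_{\rm rob}(h)+\tilde O\Big(b\sqrt{P/m}\Big)+O\Big(\frac{\mathsf L_{\rm loss}\,\zeta}{m}\Big). \tag{1}
$$

Here $\zeta$ is $1+\nu$ times a product of bounds on reduced operator norms, and $\nu$ is the radius of the adversary. The sparsity levels that determine $\zeta$ must be verified on $m$ further unlabeled points.

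Sparsity has no effect on the term $\sqrt{P/m}$, so (1) is vacuous for over-parameterized networks. The authors conjectured that SLL can yield a bound without this dependence on dimensions [11, Section 5.3]. Later work has used activation sparsity to obtain better bounds when there is no adversary [3, 9, 12]. We address the robust question at every depth and identify the dependence on width that has to remain.

### 1.1 Outline

Section 2 fixes the setting and Section 3 summarizes the results. Section 4 introduces the sparsity condition and the tools that reduce a network to a small one. Section 5 contains the upper bound, the lower bound, and the comparison with earlier work. Longer proofs are in Appendix A.

### 1.2 Notation

The Euclidean unit ball of $\mathbb R^q$ is $\mathbb B^q$, and $\sigma$ is the entrywise ReLU. For a matrix $W$, $\|W\|_2$ is the operator norm and $\|W\|_{2,\infty}$ is the largest row norm. We write $\|W\|_{(a,a')}$ for the largest operator norm of a sub-matrix with at most $a$ rows and at most $a'$ columns. Superscripts on matrices and vectors index layers. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides logarithms. We make the usual measurability assumptions on suprema.

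## 2 Robust Supervised Learning

### 2.1 Adversarial Robustness

The training points $(x_i,y_i)$, $i\in[m]$, are drawn independently from a distribution on $\mathbb B^{d_0}\times[C]$. A loss is any function $\ell:\mathbb R^C\times[C]\to[0,b]$. For a fixed $\nu\ge0$, the robust loss of a predictor $h$ is

$$
\ell_{\rm rob}(h,x,y)=\sup_{\|\delta\|_2\le\nu}\ell(h(x+\delta),y).
$$

Its population and empirical means are $R_{\rm rob}(h)$ and $\hat R_{\rm rob}(h)$. For the zero-one loss, the former is written $R^{[0/1]}_{\rm rob}(h)$. The *robust margin* at $(x,y)$ is the minimum of $h(x+\delta)_y-\max_{j\ne y}h(x+\delta)_j$ over $\|\delta\|_2\le\nu$.

### 2.2 Hypothesis Class

As in [11], we study networks without biases. They have $K\ge 1$ hidden layers and weights $W^k\in\mathbb R^{d_k\times d_{k-1}}$, where $d_{K+1}=C$:

$$
\Phi^0(x)=x,\qquad z^k(x)=W^k\Phi^{k-1}(x),\qquad \Phi^k(x)=\sigma(z^k(x)),\qquad h(x)=z^{K+1}(x).
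$$

Fix integer *active widths* $1\le a_k\le d_k$ for $k\in[K]$, and put $a_0=d_0$ and $a_{K+1}=1$. Given positive constants $M_k$ and $\Lambda_k$, let $\mathcal H$ be the class of networks with

$$
\|W^k\|_{2,\infty}\le M_k\quad(k\le K),\qquad \|W^k\|_{(a_k,a_{k-1})}\le\Lambda_k\quad(k\le K+1).
$$

Define

$$
\zeta_k=(1+\nu)\prod_{i=1}^k\Lambda_i,\qquad r=\max\Big\{1,\ \max_{k\in[K]}\frac{a_kM_k^2}{\Lambda_k^2}\Big\}.
$$

The number $r$ plays the role of the stable rank of an active block.

The class $\mathcal H^{K+1}$ of [11] constrains row norms and reduced babel functions. By [11, Lemma 4], for each sparsity vector $\mathbf s$ it is contained in our class with

$$
a_k=d_k-s^k,\qquad M_k=\mathsf M^k_{\mathcal W},\qquad \Lambda_k=\mathsf M^k_{\mathcal W}\sqrt{1+\mathsf M^k_{s^k}}, \tag{2}
$$

where the output layer uses the level $s^K$. With these choices, $\zeta_{K+1}$ is the quantity $\zeta$ in (1).

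## 3 Contributions

Theorem 1 holds at every resolution $\epsilon\in(0,1]$. This parameter measures both the normalized margin and the distance by which inactive neurons stay below zero. Up to logarithms and a term for the output layer, the theorem replaces the parameter count $\sum_k d_kd_{k-1}$ by

$$
\sum_{k=1}^K d_k\min\Big\{1,\frac N{a_k}\Big\}\cdot\min\{d_{k-1},N\},\qquad N=\tilde O\Big(\frac{K^2r^3}{\epsilon^2}\Big).
$$

This has the following consequences.

1. **The dimensions disappear.** The sum is at most $N^2\sum_k d_k/a_k$. If $a_k\le d_k/2$, sparsity itself bounds $r$ independently of all dimensions (Lemma 2 and Corollary 1).
2. **The remaining dependence is necessary.** For width $n$, active width $a$, fixed depth and fixed small $\epsilon$, the complexity is $n/a$ up to logarithms (Theorem 2). The corresponding term in (1) is of order $n^2+nd_0$ when $K\ge2$.
3. **The hypotheses are weaker.** Sparsity is checked only around the training points and may fail at some of them. No neuron has to be inactive on a whole perturbation ball.
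4. **The bound (1) is a special case.** It follows by taking $\epsilon$ about $1/m$ (Corollary 2).

## 4 Reduced Models

### 4.1 Pointwise Sparsity

**Definition 1.** A network $h\in\mathcal H$ is *$\epsilon$-sparse at $x'$* if, for every $k\in[K]$,

$$
\#\{j: z^k_j(x')>-\epsilon M_k\zeta_{k-1}\}\le a_k .
$$

It is *robustly $\epsilon$-sparse at $x$* if it is $\epsilon$-sparse at $x+\delta$ for every $\|\delta\|_2\le\nu$.

The stability argument of [11] gives a sufficient condition that can be checked in one forward pass.

**Lemma 1.** *Let $h\in\mathcal H$. Suppose that in each hidden layer $k$ at least $d_k-a_k$ neurons satisfy*

$$
z^k_j(x)\le-\Big(\epsilon+\frac{\nu}{1+\nu}\Big)M_k\zeta_{k-1}. \tag{3}
$$

*Then $h$ is robustly $\epsilon$-sparse at $x$.*

*Proof.* We show by induction that $\Phi^k(x+\delta)-\Phi^k(x)$ has at most $a_k$ nonzero entries and norm at most $\frac{\nu}{1+\nu}\zeta_k$. This holds for $k=0$. If it holds for $k-1$, the neurons in (3) stay at or below $-\epsilon M_k\zeta_{k-1}$. The other neurons receive the difference through a sub-matrix of norm at most $\Lambda_k$. ∎

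Under (2), the condition $r_{{\rm par},\nu}(x,\mathbf s)\ge\epsilon$ on the robust sparse local radius of [11, Lemma 6] implies (3). Indeed, that condition requires the larger factor $k\epsilon+\frac\nu{1+\nu}$ and uses the larger, unreduced norm bounds.

Definition 1 is strictly weaker. Take one hidden layer with rows $e_j-\frac\nu2e_0$ for $j\in[n]$, where $0<\nu\le\frac12$, and let $x=e_0$. Every neuron is activated by some perturbation, so there is no stable inactive set. Yet each perturbation lifts at most 64 pre-activations above $-\nu/8$, whatever $n$ is.

The next lemma shows that sparsity controls $r$.

**Lemma 2.** *Let $a_k\le d_k/2$ for all $k\in[K]$. Suppose some $h\in\mathcal H$ is $\rho$-sparse at some $x'$ with $\|x'\|_2\le1+\nu$. Then $r\le\rho^{-2}$, and the weights of $h$ satisfy $\|W^k\|_2\ge\rho M_k\sqrt{d_k-a_k}$ for $k\in[K]$.*

*Proof.* By induction, $\Phi^{k-1}(x')$ has at most $a_{k-1}$ nonzero entries and norm at most $\zeta_{k-1}$. At least $d_k-a_k\ge a_k$ rows of $W^k$ have inner product at most $-\rho M_k\zeta_{k-1}$ with it. One such row gives $\rho\le1$. Any $a_k$ of them give $\Lambda_k\ge\rho M_k\sqrt{a_k}$. All of them together give the last claim. ∎

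### 4.2 Reducing the Adversary

Seen from the first layer, the adversary can be replaced by one in low dimension.

**Lemma 3.** *There is an absolute constant $c$ with the following property. Let $W\in\mathbb R^{n\times d}$ satisfy $\|W\|_{2,\infty}\le M$, let $\eta\in(0,1]$, and put $q=\min\{d,\lceil c\ln(2n)/\eta^2\rceil\}$. Then some $V\in\mathbb R^{n\times q}$ with $\|V\|_{2,\infty}\le2M$ makes the $\ell_\infty$ Hausdorff distance between $W\mathbb B^d$ and $V\mathbb B^q$ at most $\eta M$.*

Random projection is a classical tool for margin bounds [2]. Here we apply it to the support function of the set of perturbations (Appendix A.2).

### 4.3 Reducing the Width

Call a set $Z\subseteq\mathbb R^n$ *$B$-linear* if $Z\subseteq V\mathbb B^q$ for some $q$ and some matrix $V$ with $\|V\|_{2,\infty}\le B$.

**Lemma 4.** *Let $Z\subseteq\mathbb R^n$ be $B$-linear, let $\mathcal W\subset\mathbb R^n$ be finite, and let $t\ge\max\{1,\ln(2n),\ln(2|\mathcal W|)\}$. Suppose that $\sum_{j:z_j>0}w_j^2\le A^2$ for all $z\in Z$ and $w\in\mathcal W$. If the $g_j$ are independent standard Gaussians or independent random signs, then*

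$$
\mathbb E\sup_{w\in\mathcal W,\,z\in Z}\Big|\sum_jg_jw_j\sigma(z_j)\Big|\lesssim ABt^{3/2}.
$$

The proof (Appendix A.3) chains in $\ell_\infty$, in the manner of Rudelson and Vershynin [14]. A related support-preserving chaining argument appears in [9].

The next lemma replaces a layer by a subset of its neurons. Sampling to compress a network goes back to Maurey's method; see [5]. Our subset has to do two things uniformly over inputs: detect whether the full layer is sparse, and reproduce the next layer whenever it reports sparsity.

**Lemma 5.** *There is an absolute constant $c$ with the following property. Let $Z\subseteq\mathbb R^n$ be $B$-linear, let $a\in[n]$, and let $W\in\mathbb R^{n'\times n}$ satisfy $\|W\|_{(1,a)}\le M$. Let $\theta>0$, $\kappa\in(0,1]$, $t\ge\max\{1,\ln(2n),\ln(2n')\}$, and*

$$
N\ge c\,t\,\kappa^{-2}(1+B^2/\theta^2),\qquad p=\min\{1,N/a\}.
$$

*Write $J_i(z)=\{j:z_j>-i\theta\}$. There are a set $S\subseteq[n]$ with $|S|\le2pn$ and a matrix $\hat W\in\mathbb R^{n'\times|S|}$ such that*

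$$
Z'=\{z\in Z:|J_2(z)\cap S|\le(1+\kappa)pa\}
$$

*satisfies the following.*

- *(a) If $z\in Z$ and $|J_3(z)|\le a$, then $z\in Z'$.*
- *(b) If $z\in Z'$, then $|J_1(z)|\le(1+3\kappa)a$.*
- *(c) If $z\in Z'$, then $\|W\sigma(z)-p^{-1/2}\hat W\sigma(z_S)\|_\infty\lesssim MBt^{3/2}\sqrt{a/N}$.*
- *(d) If $\|W\|_{2,\infty}\le M$, then $\|\hat W\|_{2,\infty}\le2M$.*

*Proof sketch.* Keep each neuron with probability $p$. Parts (a) and (b) follow from Chernoff bounds over an $\ell_\infty$ net of $Z$. For (c) and (d), delete the large entries of $W$ and apply Lemma 4. The full proof is in Appendix A.4.

## 5 Robust Generalization

### 5.1 Upper Bound for Feedforward Neural Networks

Fix $\epsilon\in(0,1]$. If $h$ is robustly $\epsilon$-sparse at $x$, define

$$
\ell_\epsilon(h,x,y)=\sup_{\|\delta\|_2\le\nu}\ \sup_{\|e\|_\infty\le\epsilon\zeta_{K+1}}\ell(h(x+\delta)+e,y).
$$

Otherwise put $\ell_\epsilon(h,x,y)=b$. Building data-dependent conditions into the loss follows [12, 13, 16].

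With $c_0$ a sufficiently large absolute constant, let

$$
t=\ln\frac{4mr(d_1+\dots+d_{K+1})}{\epsilon},\qquad N=\frac{c_0K^2r^3t^3}{\epsilon^2},\qquad n_k=d_k\min\Big\{1,\frac N{a_k}\Big\},
$$

$$
\mathcal E=\sum_{k=1}^Kn_k\min\{N,\ d_{k-1}t\}+Cn_Kt .
$$

**Lemma 6.** *For any $2m$ points $(x_i,y_i)\in\mathbb B^{d_0}\times[C]$ there is a set $\mathcal F\subset[0,b]^{2m}$ with $\ln|\mathcal F|\lesssim\mathcal E$ such that each $h\in\mathcal H$ has an $f\in\mathcal F$ satisfying*

$$
\ell_{\rm rob}(h,x_i,y_i)\le f_i\le\ell_\epsilon(h,x_i,y_i)\qquad\text{for all } i\in[2m].
$$

*Proof sketch.* Lemma 3 shrinks the adversary. Then, layer by layer, we round the rows to a finite net and keep at most $2n_k$ neurons by Lemma 5. By Lemma 4, a row costs $O(N)$ bits. The resulting small network tests its own sparsity, and $f_i$ is its loss. We track the approximate pre-activations of the discarded neurons as well. Errors therefore propagate through sub-matrices of the original weights, whose norms are controlled. The full proof is in Appendix A.5. Layerwise covering and compression are ideas from [7] and [1].

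**Theorem 1.** *With probability at least $1-\alpha$ over the training sample, every $h\in\mathcal H$ satisfies*

$$
R_{\rm rob}(h)\le\frac1m\sum_{i=1}^m\ell_\epsilon(h,x_i,y_i)+O\left(b\sqrt{\frac{\mathcal E+\ln(2/\alpha)}m}\right),
$$

*where the implied constant is absolute.*

*Proof.* We use the double-sample argument for margin bounds [6]. Scale so that $b=1$. Let $F$ be the bound on $|\mathcal F|$ in Lemma 6, and put $\Delta=\sqrt{2\ln(2F/\alpha)/m}$.

Suppose that $R_{\rm rob}(h)$ exceeds the training mean of $\ell_\epsilon$ by more than $2\Delta$ for some $h$. Draw $m$ independent ghost points. By Chebyshev's inequality, the ghost mean of $\ell_{\rm rob}$ is at least $R_{\rm rob}(h)-\Delta$ with probability at least $1/2$. In that case, the ghost mean of $\ell_{\rm rob}$ exceeds the training mean of $\ell_\epsilon$ by more than $\Delta$.

Now condition on the $2m$ points, fix $\mathcal F$, and swap each training point with its ghost independently with probability $1/2$. The last event forces some $f\in\mathcal F$ to have a ghost mean exceeding its training mean by more than $\Delta$. By Hoeffding's inequality, this has probability at most $Fe^{-m\Delta^2/2}=\alpha/2$. The original event therefore has probability at most $\alpha$. ∎

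The ghost points occur only in the proof. The parameters $\epsilon,a_k,M_k,\Lambda_k$ can be selected from a countable grid after training, by a union bound.

**Corollary 1.** *Let $a_k\le d_k/2$ for all $k\in[K]$. Put $\bar r=\min\{r,\epsilon^{-2}\}$ and $\bar N=K^2\bar r^3/\epsilon^2$. Let $\hat R_\epsilon(h)$ be the fraction of training points at which $h$ is not robustly $\epsilon$-sparse or has robust margin at most $2\epsilon\zeta_{K+1}$. With probability at least $1-\alpha$, every $h\in\mathcal H$ satisfies*

$$
R^{[0/1]}_{\rm rob}(h)\le\hat R_\epsilon(h)+\tilde O\left(\sqrt{\frac{\bar N(\bar N+C)}{m}\sum_{k=1}^K\frac{d_k}{a_k}}\right)+O\left(\sqrt{\frac{\ln(2/\alpha)}m}\right).
$$

*The hidden logarithms do not involve $d_0$.*

*Proof.* If $r>\epsilon^{-2}$, Lemma 2 gives $\hat R_\epsilon(h)=1$ and there is nothing to prove. Otherwise apply Theorem 1 to the zero-one loss. The training mean of $\ell_\epsilon$ is at most $\hat R_\epsilon(h)$, and $\mathcal E\le N(N+Ct)\sum_kd_k/a_k$. ∎

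If $\nu>0$ and the SLL condition (3) holds at even one point, Lemma 2 gives $r\le(1+1/\nu)^2$ in this corollary. In the setting of [11], with a fixed adversary, $r$ is then bounded by a constant.

**Corollary 2.** *Let the loss be $\mathsf L_{\rm loss}$-Lipschitz in the Euclidean norm, and let $P=\sum_{k=1}^{K+1}d_kd_{k-1}$. With probability at least $1-\alpha$, the following holds for every $h$ in the class $\mathcal H^{K+1}$ of [11] and every $\mathbf s$ with $r_{{\rm par},\nu}(x_i,\mathbf s)\ge\frac1{2m}$ at all training points:*

$$
R_{\rm rob}(h)\le\hat R_{\rm rob}(h)+O\left(b\sqrt{\frac{P\ln(mP)+\ln(2/\alpha)}m}\right)+\frac{\mathsf L_{\rm loss}\,\zeta_{K+1}}{2m}.
$$

*Proof.* Use (2) with $\epsilon=1/(2m\sqrt C)$, and take a union bound over the $\prod_{k=1}^Kd_k$ sparsity vectors. By Lemma 1, at each training point $\ell_\epsilon\le\ell_{\rm rob}+\mathsf L_{\rm loss}\sqrt C\epsilon\zeta_{K+1}$. Since $M_k\le\Lambda_k$, we have $r\le\max_{k\in[K]}d_k$. Hence $t\lesssim\ln(mP)$ and $\mathcal E\le Pt$. ∎

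This is [11, Theorem 3], with the covering number estimated by parameter counting as in that paper, and without unlabeled data.

### 5.2 Lower Bound

The ratio $d_k/a_k$ cannot be removed from Corollary 1.

**Theorem 2.** *Let $C=2$, and let all hidden layers have width $n$ and active width $a$, where $2\le a\le n/2$. Let $d_0\ge c\ln n$ for a sufficiently large absolute constant $c$, let $\nu\le1/16$, and let $\epsilon\le1/(256K)$. There are constants $M_k,\Lambda_k$ with $r\le4$, an integer*

$$
T\gtrsim\frac na\min\{d_0,\epsilon^{-2}\},
$$

*and a distribution with the following property. For the zero-one loss and every $m\ge T$, with probability at least $1-e^{-T/80}$, some $h\in\mathcal H$ satisfies*

$$
R_{\rm rob}(h)\ge\frac1m\sum_{i=1}^m\ell_\epsilon(h,x_i,y_i)+\sqrt{\frac T{160m}} .
$$

*Proof sketch.* Split the neurons into about $n/a$ groups, route different inputs to different groups, and let each group fit its own inputs with a linear function. Switching the active units between inputs is also the source of the width dependence in the one-hidden-layer lower bound of [9]. The full proof is in Appendix A.6.

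For fixed $K$ and $\epsilon$, Theorems 1 and 2 agree up to logarithms throughout the range $2\le a\le n/2$. For bounded $K$ and $a$, with $d_0\ge n$, they also agree in $\epsilon$ and $d_0$.

**Comparison to Related Work.** The robust bounds of [4, 10, 18, 20] contain a power of the width or of the input dimension. Xiao, Sun, Long and Su [19] make this dependence logarithmic, at the price of entrywise $\ell_1$ norms.

The deep bounds in this group also contain a product of full matrix norms, which is necessarily large for very sparse networks. One may always take $\Lambda_k\le\sqrt{a_k}M_k$. For a network that is $\rho$-sparse at one input, Lemma 2 then gives

$$
\prod_{k=1}^K\frac{\|W^k\|_2^2}{\Lambda_k^2}\ \ge\ \rho^{2K}\prod_{k=1}^K\Big(\frac{d_k}{a_k}-1\Big).
$$

At fixed depth, gap and normalized margin, a sample size proportional to the squared product of spectral norms therefore pays for the *product* of the ratios $d_k/a_k$. Corollary 1 pays for their *sum*.

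The all-layer margin of Wei and Ma [17] avoids norm products. Its layer complexity is the smaller of the entrywise $\ell_1$ norm and $\sqrt{\text{width}}$ times the Frobenius norm, measured from reference matrices. With zero references, both grow polynomially in $n$ on the networks of Theorem 2 when $n/a$ is fixed. Our bound grows polylogarithmically there.

The two closest results have no adversary. Muthukumar and Sulam [12] give a PAC-Bayes bound for deep networks with stable inactive sets, without unlabeled data. With their Gaussian prior, its complexity is proportional to an effective width that is at least of the order of the active widths and, for dense inputs, of $d_0$. Li et al. [9], sharpening [3], treat one hidden layer. After normalization by the output scale, their rate is $\tilde O(\sqrt{(n/a)/m})$. Theorem 1 shows that the same ratio governs robust generalization at every fixed depth.

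Theorem 1 is not smaller than all of these bounds for every network. In particular, the dependence on the margin in [9] is better, and [12, 17] can exploit closeness to an initialization.

## 6 Conclusions

The reduced norms of sparse local Lipschitz analysis control robust generalization without a parameter count, unlabeled data, or a stable inactive set. The widths matter through the inverse fraction of active neurons, and this dependence is optimal up to logarithms. For large active widths and bounded $r$, our upper and lower bounds scale as $\epsilon^{-4}$ and $\epsilon^{-2}$, and we do not close this gap. We have not optimized the powers of $K$ and $r$ or the constants, and we make no claim of numerical non-vacuity on trained models.

## Appendix A. Missing Proofs

| Result | Proof |
|---|---|
| Lemma 3 | A.2 |
| Lemma 4 | A.3 |
| Lemma 5 | A.4 |
| Lemma 6 | A.5 |
| Theorem 2 | A.6 |

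### A.1 Standard Tools

For a bounded set $\Psi\subset\mathbb R^q$, let $G(\Psi)=\mathbb E\sup_{\psi\in\Psi}|\langle g,\psi\rangle|$, where $g$ is standard Gaussian. Let $|w|_\Psi=\sup_{\psi\in\Psi}|\langle w,\psi\rangle|$. Empty suprema are zero, and a net is always a subset of the set it covers.

**(F1) Dual Sudakov inequality** [8, Section 3.3]. The ball $\mathbb B^q$ has an $\eta$-net for $|\cdot|_\Psi$ of log-size $\lesssim G(\Psi)^2/\eta^2$. By comparison of volumes, it also has one of log-size at most $q\ln(1+2\sup_\Psi\|\psi\|_2/\eta)$.

**(F2) Nets of $B$-linear sets.** A $B$-linear subset of $\mathbb R^n$ has an $\ell_\infty$ net of radius $\eta B$ and log-size $\lesssim\ln(2n)/\eta^2$. To see this, apply (F1) at radius $\eta B/2$ with $\Psi$ the set of rows of $V$, for which $G(\Psi)\le B\sqrt{2\ln(2n)}$. Then move the centers into the subset.

**(F3) Matrix deviation inequality** [15, Theorem 9.1.1]. If $\Pi\in\mathbb R^{q\times d}$ has independent $N(0,1/q)$ entries and $\Psi\subset\mathbb R^d$ is bounded, then

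$$
\mathbb E\sup_{\psi\in\Psi}\big|\|\Pi\psi\|_2-\|\psi\|_2\big|\lesssim G(\Psi)/\sqrt q.
$$

**(F4) Enlarging blocks.** For positive integers $a,a'$ and $\lambda\ge1$, we have $\|W\|_{(\lambda a,\lambda a')}\le\lambda\|W\|_{(a,a')}$. Indeed, let $J$ be a set of rows with $a\le|J|\le\lambda a$. The mean of $\|(Wu)_I\|_2^2$ over the $a$-subsets $I$ of $J$ is $\frac a{|J|}\|(Wu)_J\|_2^2$. So enlarging the row set costs a factor of at most $\sqrt\lambda$. Transposition gives the same for columns.

### A.2 Proof for Lemma 3

If $q=d$, take $V=W$. Otherwise let $\Psi=\{W^\top u:\|u\|_1\le1\}$, so that $G(\Psi)\le M\sqrt{2\ln(2n)}$. By (F3), for some $\Pi$ the matrix $V=W\Pi^\top$ satisfies

$$
\big|\|V^\top u\|_2-\|W^\top u\|_2\big|\le\eta M\|u\|_1\qquad\text{for all }u\in\mathbb R^n.
$$

The norms on the left are the support functions of $V\mathbb B^q$ and $W\mathbb B^d$. The right side is the support function of the $\ell_\infty$ ball of radius $\eta M$. Each of the two convex sets is therefore contained in the sum of the other and this ball. Taking $u=e_j$ gives the bound on the rows. ∎

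### A.3 Proof for Lemma 4

Let $F_w(z)$ be the vector with entries $w_j\sigma(z_j)$. For $z,z'\in Z\cup\{0\}$, the difference $\sigma(z)-\sigma(z')$ is supported on the union of the two sets of positive coordinates. Hence

$$
\|F_w(z)-F_w(z')\|_2\le\sqrt2A\|z-z'\|_\infty .
$$

Let $L=\lceil\log_2(2n)\rceil$, so that $L\lesssim t$. For $l\in[L]$, (F2) gives a net $Z_l\subseteq Z$ of radius $2^{-l}B$ with $\ln|Z_l|\lesssim4^lt$. Put $Z_0=\{0\}$, which is within $B$ of every point of $Z$. Let $\pi_lz$ be a point of $Z_l$ nearest to $z$.

At level $l$, the vectors $F_w(\pi_lz)-F_w(\pi_{l-1}z)$ have norm $\lesssim2^{-l}AB$. There are at most $|\mathcal W||Z_l||Z_{l-1}|$ of them. By the sub-Gaussian maximal inequality, their largest absolute inner product with $g$ has expectation $\lesssim AB\sqrt t$.

The remainder $F_w(z)-F_w(\pi_Lz)$ contributes at most $\sqrt2AB2^{-L}\,\mathbb E\|g\|_2\le AB$. Summing over the $L$ levels proves the lemma. ∎

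### A.4 Proof for Lemma 5

If $p=1$, take $S=[n]$ and $\hat W=W$. Assume now that $p<1$, so that $pa=N$ and $p\ge1/n$. Let $\xi_j$ be independent Bernoulli$(p)$ variables, and let $S=\{j:\xi_j=1\}$.

**Counting neurons.** Take an $\ell_\infty$ net of $Z$ of radius $\theta/2$. By (F2), its log-size is $\lesssim tB^2/\theta^2$. For a net point $z^\circ$ and $i\in\{0,1,2\}$, put $I_i(z^\circ)=\{j:z^\circ_j>-(i+\frac12)\theta\}$. If $\|z-z^\circ\|_\infty\le\theta/2$, then

$$
J_i(z)\subseteq I_i(z^\circ)\subseteq J_{i+1}(z). \tag{4}
$$

For a fixed set $I$, Chernoff's bounds show that each of the following implications fails with probability at most $e^{-\kappa^2N/8}$:

$$
\begin{aligned}
|I|\le a&\ \Longrightarrow\ |I\cap S|\le(1+\kappa)N,\\
|I|>(1+3\kappa)a&\ \Longrightarrow\ |I\cap S|>(1+\kappa)N,\\
|I|\le4a&\ \Longrightarrow\ |I\cap S|\le8N.
\end{aligned}
$$

For large enough $c$, they hold for all the sets $I_i(z^\circ)$ on an event $E_1$ of probability at least $1-e^{-4t}$. On $E_1$, the first implication and (4) with $i=2$ give (a). The second implication and (4) with $i=1$ give (b).

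Let $Z''=\{z\in Z:|J_1(z)|\le4a\}$. This set does not depend on $S$. On $E_1$ it contains $Z'$, and the third implication and (4) with $i=0$ give

$$
|J_0(z)\cap S|\le8N\qquad\text{for all }z\in Z''. \tag{5}
$$

**Deleting large weights.** Let $\bar W$ be $W$ with all entries of magnitude above $\tau=M\sqrt{p/(4t)}$ set to zero. Let $\hat W$ consist of the columns of $p^{-1/2}\bar W$ indexed by $S$.

For $z\in Z''$, each row of $W$ has squared norm at most $4M^2$ on $J_0(z)$. Its deleted entries there have $\ell_1$ norm at most $4M^2/\tau$. Since $\|z\|_\infty\le B$,

$$
\|(W-\bar W)\sigma(z)\|_\infty\le8MB\sqrt{t/p}. \tag{6}
$$

**Sampled rows.** Let $w$ be a row of $\bar W$. If $\|W\|_{2,\infty}\le M$, let $H=[n]$. Otherwise let $H$ index the $a$ entries of $w$ that are largest in magnitude. In both cases $\sum_{j\in H}w_j^2\le M^2$, and $w_j^2\le M^2/a$ for $j\notin H$.

The variable $Y=\sum_{j\in H}\xi_jw_j^2/\tau^2$ is a sum of independent terms in $[0,1]$ with mean at most $4t$. Therefore

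$$
\Pr(Y>16t)\le e^{4(e-1)t-16t}\le e^{-9t}.
$$

So on an event $E_2$ of probability at least $1-e^{-8t}$, every row satisfies $\sum_{j\in H\cap S}w_j^2\le4pM^2$. This gives (d).

**Sampling error.** Define

$$
A(S)^2=\max_w\sup_{z\in Z''}\sum_{j\in J_0(z)\cap S}w_j^2,
$$

where $w$ ranges over the rows of $\bar W$. We always have $A(S)\le2M$. On $E_1\cap E_2$, (5) gives $A(S)^2\le4pM^2+8NM^2/a=12pM^2$. The complement of this event has probability at most $2e^{-4t}\le1/n\le\sqrt p$. Hence $\mathbb EA(S)\lesssim M\sqrt p$.

Symmetrize with independent random signs $g_j$, and apply Lemma 4 conditionally on $S$:

$$
\mathbb E\sup_{w,\,z\in Z''}\Big|\sum_j\Big(\frac{\xi_j}p-1\Big)w_j\sigma(z_j)\Big|
\le\frac2p\,\mathbb E\sup_{w,\,z\in Z''}\Big|\sum_jg_j\xi_jw_j\sigma(z_j)\Big|
\lesssim\frac{MBt^{3/2}}{\sqrt p}.
$$

By Markov's inequality, the supremum on the left exceeds four times its mean with probability at most $1/4$. Likewise, $|S|>2pn$ with probability at most $1/2$. Since $2e^{-4t}<1/4$, some outcome in $E_1\cap E_2$ avoids both events. For this outcome, (6) and $1/p=a/N$ give (c). ∎

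### A.5 Proof for Lemma 6

**Normalization.** Divide $W^k$ and $M_k$ by $\Lambda_k$, divide the inputs and the perturbation radius by $1+\nu$, and rescale the argument of the loss. By homogeneity of the ReLU, we may then work with

$$
\Lambda_k=1,\qquad \|x_i\|_2+\nu\le1,\qquad a_kM_k^2\le r\quad(k\in[K]),
$$

and with every $\zeta_k$ replaced by $1$. Put $M_{K+1}=1$, so that $\|W^{k+1}\|_{(1,a_k)}\le M_{k+1}$ for all $k\in[K]$. Set

$$
\kappa=\frac1{3(K+1)},\qquad\lambda=1+3\kappa,\qquad\eta=\frac\epsilon{48K\sqrt r},\qquad\theta_k=\frac{\epsilon M_k}4,\qquad p_k=\min\Big\{1,\frac N{a_k}\Big\}.
$$

Note that $\lambda^{K+1}\le3$ and $n_k=p_kd_k$. Let $q$ be the dimension in Lemma 3 for $n=d_1$, $d=d_0$ and this $\eta$.

**Small networks.** Let $\Omega_0=[2m]\times\mathbb B^q$. For $\omega=(i,u)\in\Omega_0$, put $\psi^0(\omega)=(x_i,\nu u)$, a vector of norm at most $1$.

A *small network* is a sequence of matrices $A^1,\dots,A^{K+1}$ of compatible sizes. The matrix $A^k$ has at most $2n_k$ rows for $k\le K$, and $A^{K+1}$ has $C$ rows. Its hidden layers are

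$$
\psi^k(\omega)=p_k^{-1/2}\sigma(A^k\psi^{k-1}(\omega)).
$$

Let $\Omega_k$ be the set of $\omega\in\Omega_{k-1}$ for which at most $(1+\kappa)p_ka_k$ entries of $A^k\psi^{k-1}(\omega)$ exceed $-2\theta_k$.

The small network defines a vector $f$ as follows. If $(i,u)\notin\Omega_K$ for some $u$, put $f_i=b$. Otherwise put

$$
f_i=\sup_{u\in\mathbb B^q}\ \sup_{\|e\|_\infty\le\epsilon/2}\ell\big(A^{K+1}\psi^K(i,u)+e,\ y_i\big).
$$

We construct a small network for each $h\in\mathcal H$, and let $\mathcal F$ be the set of resulting vectors.

**The invariants.** Fix $h$, and obtain $V$ from $W^1$ by Lemma 3. Say that $\omega=(i,u)$ and $x'=x_i+\delta$, with $\|\delta\|_2\le\nu$, are *matched* if

$$
\|W^1\delta-\nu Vu\|_\infty\le\eta M_1.
$$

For each $i$, every such $\omega$ has a match, and so does every such $x'$.

We construct matrices $\tilde W^k$ with all $d_k$ rows, and write $\tilde z^k(\omega)=\tilde W^k\psi^{k-1}(\omega)$. For $k\le K$, the matrix $A^k$ will consist of some of the rows of $\tilde W^k$. We take $A^{K+1}=\tilde W^{K+1}$. We maintain four properties. The second and fourth are required only for $k\le K$.

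- **(I$_k$)** For $k=1$, matched pairs satisfy $\|\tilde z^1(\omega)-z^1(x')\|_\infty\le3\eta M_1$. For $k\ge2$ and $\omega\in\Omega_{k-1}$, we have $\|\tilde z^k(\omega)-W^k\sigma(\tilde z^{k-1}(\omega))\|_\infty\le3\eta M_k$.
- **(II$_k$)** The set $\tilde z^k(\Omega_{k-1})$ is $B_k$-linear, where $B_k=12\sqrt rM_k$.
- **(III$_k$)** Matched pairs with $\omega\in\Omega_{k-1}$ satisfy $\|\tilde z^k(\omega)-z^k(x')\|_\infty\le\theta_k$.
- **(IV$_k$)** For matched pairs with $\omega\in\Omega_k$, the vectors $\sigma(\tilde z^k(\omega))$ and $\Phi^k(x')$ are supported in a common set of size at most $\lambda a_k$. Moreover, $\|\Phi^k(x')\|_2\le\lambda^k$, and their Euclidean distance $D_k$ is at most $3k\lambda^k\sqrt r\,\eta$.

**The first layer.** Let $\Psi_0=\{x_1,\dots,x_{2m}\}$, so that $G(\Psi_0)\lesssim\sqrt t$. Round each row of $W^1$ to an $\eta M_1$-net, for $|\cdot|_{\Psi_0}$, of the ball of radius $M_1$. Round each row of $V$ to a Euclidean $\eta M_1$-net of the ball of radius $2M_1$ in $\mathbb R^q$.

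Concatenate the rounded rows to obtain $\tilde W^1$. The two roundings and the matching each contribute an error of at most $\eta M_1$, which gives (I$_1$). The rows have norm at most $3M_1$, which gives (II$_1$). By (F1), the rows belong to a fixed set $\mathcal N_1$ with

$$
\ln|\mathcal N_1|\lesssim\min\{t/\eta^2,\ d_0t\}+qt\lesssim\min\{N,\ d_0t\}.
$$

**The inductive step.** Suppose that $\tilde W^k$ satisfies (I$_k$), and (II$_k$) if $k\le K$. Suppose also that all four properties hold for the earlier layers. Put $D_0=0$.

*Step 1: proof of (III$_k$).* For a matched pair with $\omega\in\Omega_{k-1}$, (I$_k$) gives

$$
\tilde z^k(\omega)-z^k(x')=W^k\big(\sigma(\tilde z^{k-1}(\omega))-\Phi^{k-1}(x')\big)+e,\qquad\|e\|_\infty\le3\eta M_k, \tag{7}
$$

where the first term is absent for $k=1$. By (IV$_{k-1}$) and (F4), the $\ell_\infty$ norm of (7) is at most

$$
\lambda M_kD_{k-1}+3\eta M_k\le(9K+3)\sqrt r\,\eta M_k\le\theta_k.
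$$

If $k=K+1$, the construction is complete. Assume from now on that $k\le K$.

*Step 2: selecting neurons.* Apply Lemma 5 with

$$
Z=\tilde z^k(\Omega_{k-1}),\quad B=B_k,\quad a=a_k,\quad W=W^{k+1},\quad M=M_{k+1},\quad \theta=\theta_k .
$$

Its condition on $N$ holds for large $c_0$, because $t\kappa^{-2}(1+B_k^2/\theta_k^2)\lesssim K^2rt/\epsilon^2$. Let $A^k$ consist of the rows of $\tilde W^k$ indexed by the resulting set $S$. A point $\omega\in\Omega_{k-1}$ then lies in $\Omega_k$ exactly when $\tilde z^k(\omega)\in Z'$.

Since $B_k\sqrt{a_k}\le12r$, the error in part (c) is $\lesssim M_{k+1}rt^{3/2}/\sqrt N$. For large $c_0$ this gives

$$
\|\hat W\psi^k(\omega)-W^{k+1}\sigma(\tilde z^k(\omega))\|_\infty\le\eta M_{k+1}\qquad\text{for all }\omega\in\Omega_k. \tag{8}
$$

*Step 3: proof of (IV$_k$).* Take a matched pair with $\omega\in\Omega_k$, and let $J=\{j:\tilde z^k_j(\omega)>-\theta_k\}$. Part (b) gives $|J|\le\lambda a_k$. By (III$_k$), both $\tilde z^k_j(\omega)$ and $z^k_j(x')$ are nonpositive outside $J$.

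Consider the block of $W^k$ with rows in $J$ and columns in the previous common support, using all columns if $k=1$. By (F4), its norm is at most $\lambda$. Hence $\|\Phi^k(x')\|_2\le\lambda^k$. Restricting (7) to $J$ gives

$$
D_k\le\lambda D_{k-1}+3\eta M_k\sqrt{\lambda a_k}\le3k\lambda^k\sqrt r\,\eta .
$$

*Step 4: size of the new representation.* Let $\Psi_k=\psi^k(\Omega_k)$. Every $\omega\in\Omega_k$ has a match, so

$$
\|\tilde z^k(\omega)\|_\infty\le\lambda^{k-1}M_k+\theta_k\le4M_k.
$$

At most $2p_ka_k$ entries of $A^k\psi^{k-1}(\omega)$ are positive. Therefore

$$
\|\psi^k(\omega)\|_2\le4M_k\sqrt{2a_k}\le6\sqrt r .
$$

The vectors $A^k\psi^{k-1}(\omega)$, $\omega\in\Omega_k$, form a $B_k$-linear set by (II$_k$). Apply Lemma 4 to this set, with the single weight vector $p_k^{-1/2}(1,\dots,1)$ and $A=\sqrt{2a_k}$. This gives $G(\Psi_k)\lesssim rt^{3/2}$.

*Step 5: rounding the next layer.* Suppose first that $k<K$. By part (d), the rows of $\hat W$ lie in the ball of radius $2M_{k+1}$. Let $\mathcal N_{k+1}$ be a smallest $\eta M_{k+1}$-net of this ball for $|\cdot|_{\Psi_k}$. By (F1) and Step 4,

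$$
\ln|\mathcal N_{k+1}|\lesssim\min\big\{r^2t^3/\eta^2,\ d_k\ln(1+24\sqrt r/\eta)\big\}\lesssim\min\{N,\ d_kt\}.
$$

Round the rows of $\hat W$ to this net to obtain $\tilde W^{k+1}$. Together with (8), this gives (I$_{k+1}$). The rounded rows have norm at most $2M_{k+1}$, so Step 4 gives (II$_{k+1}$).

Suppose now that $k=K$. The entries of $W^{K+1}$ have magnitude at most $1$. By the construction in A.4, the entries of $\hat W$ then have magnitude at most $p_K^{-1/2}\le\sqrt{d_K}$. Its rows therefore lie in a ball of radius $d_K$, in dimension at most $2n_K$. Round them to a smallest $\eta$-net $\mathcal N_{K+1}$ of this ball for $|\cdot|_{\Psi_K}$. This gives (I$_{K+1}$), and the volume bound in (F1) gives $\ln|\mathcal N_{K+1}|\lesssim n_Kt$.

**Counting.** The set $\Psi_k$ is determined by the sample and by $A^1,\dots,A^k$. We fix one net $\mathcal N_{k+1}$ for each such prefix that arises, and use it for every $h$ that leads to this prefix.

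Given the earlier matrices, there are at most $(1+|\mathcal N_k|)^{2n_k}$ possibilities for $A^k$ when $k\le K$, and at most $|\mathcal N_{K+1}|^C$ for $A^{K+1}$. Hence $\ln|\mathcal F|\lesssim\mathcal E$.

**The two inequalities.** Fix $i$. If some $(i,u)$ lies outside $\Omega_K$, then $f_i=b\ge\ell_{\rm rob}(h,x_i,y_i)$. Otherwise every $x_i+\delta$ has a match in $\Omega_K$. By (III$_{K+1}$), the two outputs differ by at most $\epsilon/4$ in $\ell_\infty$, so again $\ell_{\rm rob}(h,x_i,y_i)\le f_i$.

For the upper inequality, we may assume that $h$ is robustly $\epsilon$-sparse at $x_i$. Take any $\omega=(i,u)$ and a match $x'$. If $\omega\in\Omega_{k-1}$, then (III$_k$) gives

$$
\{j:\tilde z^k_j(\omega)>-3\theta_k\}\subseteq\{j:z^k_j(x')>-\epsilon M_k\}.
$$

The set on the right has at most $a_k$ elements, so part (a) of Lemma 5 gives $\omega\in\Omega_k$. By induction, every $(i,u)$ lies in $\Omega_K$. Finally, (III$_{K+1}$) and $\epsilon/4+\epsilon/2\le\epsilon$ give $f_i\le\ell_\epsilon(h,x_i,y_i)$. ∎

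### A.6 Proof for Theorem 2

Let

$$
\beta=\lfloor a/2\rfloor,\qquad Q=\lfloor n/\beta\rfloor-1,\qquad q=\min\{\lfloor d_0/2\rfloor,\lfloor(256\epsilon)^{-2}\rfloor\},\qquad T=Qq.
$$

Then $a/\beta\le3$, $Q\ge n/a\ge2$, and $q\ge1$. So $T$ has the stated size.

Take orthonormal vectors $e_0,\dots,e_q$. In their orthogonal complement, choose unit vectors $u_1,\dots,u_Q$ with pairwise inner products at most $1/8$. Since $d_0\ge c\ln n$, normalized random sign vectors have this property with positive probability. The distribution is uniform on the $T$ points

$$
x_{ij}=\tfrac12(e_0+u_i+e_j),\qquad i\in[Q],\ j\in[q],
$$

all with label $1$.

**A base network.** Fix signs $\tau_{ij}\in\{\pm1\}$. The base network has units $0,\dots,Q$ in each hidden layer. Its first-layer rows are

$$
w_0=\mu e_0,\qquad w_i=u_i-\tfrac12e_0+\frac1{8\sqrt q}\sum_{j=1}^q\tau_{ij}e_j .
$$

For $i\ge1$ we have $\|w_i\|_2=9/8$, and $\|w_i-w_0\|_2$ does not depend on $i$ or on the signs. This last norm is below $2$ for $\mu\in[\frac14,\frac12]$. Since $\nu\le1/16$, the intermediate value theorem gives a $\mu$ in this interval with

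$$
\tfrac14-\tfrac\mu2=\nu\|w_i-w_0\|_2. \tag{9}
$$

Let $\vartheta=1/(4K)$. Each later hidden layer maps the previous activations $(\phi_0,\dots,\phi_Q)$ to the pre-activation $\phi_0$ for unit $0$, and $\phi_i-\vartheta\phi_0$ for unit $i\ge1$. The output is $(F,0)$, where

$$
F=\sum_{i\ge1}\phi_i-(1-(K-1)\vartheta)\phi_0
$$

is computed from the last hidden layer.

Let $x'=x_{ij}+\delta$ with $\|\delta\|_2\le\nu$. We have $\langle w_i,x_{ij}\rangle=\frac14+\frac{\tau_{ij}}{16\sqrt q}$, and $\langle w_{i'},x_{ij}\rangle\le-\frac18$ for $i'\notin\{0,i\}$. At $x'$ the units therefore behave as follows.

- Unit $0$ has the same value in every layer, and this value lies in $[\frac7{64},\frac9{32}]$.
- Unit $i$ starts at $\frac{15}{128}$ or more and loses at most $\frac9{128}$ in total, so it stays active.
- Every other unit has pre-activation at most $-\frac7{256K}$ in every layer.

Thus $F(x')=\langle w_i-w_0,x'\rangle$. By (9), the robust margin at $x_{ij}$ is exactly $\tau_{ij}/(16\sqrt q)$.

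**Replication.** Replace each unit by $\beta$ copies. Divide the first-layer and output weights by $\sqrt\beta$, and the other weights by $\beta$. Each copy then carries the base pre-activation divided by $\sqrt\beta$, and the output is unchanged.

Fill the remaining positions in each layer with neurons that have no outgoing weights. Give them pre-activation $-\frac12\langle e_0,x'\rangle/\sqrt\beta$ in the first layer and $-\vartheta\phi_0/\sqrt\beta$ in later layers.

The network lies in $\mathcal H$ with

$$
M_k=\frac9{8\sqrt\beta},\qquad\Lambda_1=\Lambda_{K+1}=2,\qquad\Lambda_k=1+2\vartheta\quad(2\le k\le K).
$$

For the first and last layers, this follows from Frobenius norms and $a/\beta\le3$. Each intermediate matrix is the sum of an orthogonal projection and a matrix whose restriction to any $a$ rows has norm at most $\vartheta\sqrt{a/\beta}$.

These constants give $r\le4$, $\zeta_k<4$ for $k\le K$, and $\zeta_{K+1}<8$. In particular,

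$$
\epsilon M_k\zeta_{k-1}<\frac7{256K\sqrt\beta}\qquad(k\in[K]).
$$

So only the $2\beta\le a$ copies of units $0$ and $i$ can exceed the threshold in Definition 1. The network is therefore robustly $\epsilon$-sparse at every $x_{ij}$. Also $1/(16\sqrt q)\ge16\epsilon>2\epsilon\zeta_{K+1}$. Hence both $\ell_{\rm rob}$ and $\ell_\epsilon$ equal $\mathbf 1\{\tau_{ij}=-1\}$ at $x_{ij}$.

**The gap.** Given the sample, set $\tau_{ij}=-1$ exactly at the points whose empirical frequency is below $1/T$. The gap in the theorem is then the total variation distance $D$ between the empirical and uniform distributions.

Let $X$ be a centered Binomial$(m,1/T)$ variable. Its variance $v$ satisfies $v\ge m/(2T)\ge1/2$, and $\mathbb EX^4\le3v^2+v\le5v^2$. Hölder's inequality gives $\mathbb E|X|\ge\sqrt{v/5}$, so

$$
\mathbb ED=\frac T{2m}\,\mathbb E|X|\ge\sqrt{\frac T{40m}} .
$$

Changing one sample point changes $D$ by at most $1/m$. By McDiarmid's inequality, $D\ge\sqrt{T/(160m)}$ with probability at least $1-e^{-T/80}$. ∎
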